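# A Short Proof That the Anjos–Wolkowicz Relaxation Lies Strictly Between the Cut Polytope and the Metric Elliptope

Claude

*Autonomous unpublished manuscript*

**Key words:** Max-cut problem, semidefinite relaxations, cut polytope, metric polytope, Gram vectors.

**Abstract**

Anjos and Wolkowicz introduced a semidefinite relaxation $F_n$ of the cut polytope. They showed that, for $n\ge5$, it is strictly larger than the cut polytope and strictly smaller than the intersection of the elliptope with the metric polytope. Their two separating examples were found and certified numerically. We give a short, self-contained proof of the whole theorem that needs no eigenvalue, determinant, duality argument or machine computation. Both strict inclusions come from the 5-cycle: one from choosing it at random, the other from its Laplacian matrix.

## 1 Introduction

The max-cut problem (MC) asks for a bipartition of an edge-weighted graph that separates the largest possible weight. On $n$ vertices, it is linear optimization over the cut polytope $C_n$. Two classical outer approximations of $C_n$ are the metric polytope $M_n$, given by the triangle inequalities [5], and the elliptope $\mathcal E_n$, used by Goemans and Williamson [6]. We call their intersection the metric elliptope.

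Anjos and Wolkowicz [1, 2] obtained a further relaxation $F_n$ by lifting the problem a second time. Their main theorem [1, Corollary 6.1] is
$$C_n\subsetneq F_n\subsetneq\mathcal E_n\cap M_n\qquad(n\ge5).$$
In [1], strictness is established by recasting membership in $F_5$ as a matrix completion problem and running an interior-point method. The certificates are three matrices of order 16.

The first strict inclusion has since received exact proofs. These concern the degree 4 sum-of-squares relaxation, which is contained in $F_n$; see Laurent [10] for a comparison of such relaxations. The lower bound of Grigoriev [7] and Laurent [9] places the first example of [1] in this smaller set. Kunisky and Moore [8] reprove that bound and survey its other proofs. The simplest treatment of degree 4 that we know is due to Bandeira and Kunisky [3, Corollary 2.22], who compute an orthogonal projector associated with an equiangular tight frame.

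For the second strict inclusion, the closest exact result we know is also in [3, Section 2.5]. It separates the degree 4 relaxation from $\mathcal E_n\cap M_n$, using 28 equiangular lines in $\mathbb R^7$. It therefore concerns a smaller set than $F_n$, and does not reach $n=5$. We know of no earlier proof of $F_5\ne\mathcal E_5\cap M_5$ that avoids numerical computation.

In this paper we prove the full theorem directly from the definitions. We keep the first example of [1], but certify it by counting the six pairs in a four-element set. We replace the second example by half the Laplacian of the 5-cycle. If this matrix were in $F_5$, then adding five linear equations would make one unit vector equal to $-2$ times another.

Section 2 gives the definitions. Section 3 restates them in terms of vectors and derives the inclusions; this part is standard. Section 4 contains the two examples and completes the proof. Section 5 compares the three sets on the hyperplane that contains both examples.

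## 2 Notation and Preliminaries

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, $I$ for the identity matrix, $e$ for the all-ones vector, and $E=ee^T$. The notation $X\succeq0$ means that $X$ is positive semidefinite, or equivalently that it is the Gram matrix of a family of vectors.

### 2.1 The Cut Polytope and Its Classical Relaxations

The *cut polytope* and the *elliptope* are
$$C_n=\operatorname{Conv}\{vv^T: v\in\{\pm1\}^n\},\qquad \mathcal E_n=\{X\in\mathcal S^n:\operatorname{diag}(X)=e,\ X\succeq0\}.$$
The *metric polytope* $M_n$ consists of the $X\in\mathcal S^n$ with $\operatorname{diag}(X)=e$ such that
$$1+aX_{ij}+bX_{ik}+cX_{jk}\ge0 \tag{2.1}$$
for all distinct $i,j,k$ and all $a,b,c\in\{\pm1\}$ with $abc=1$.

### 2.2 The Relaxation $F_n$

Let $Z$ be a symmetric matrix indexed by the symbol $0$ and the unordered pairs $ij=ji$, where $1\le i,j\le n$ and $i=j$ is allowed. (The index $ij$ is written $T(i,j)$ in [1].) The constraints of the program SDP3 of [1] are
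$$
\begin{aligned}
&Z\succeq0,\qquad \operatorname{diag}(Z)=e,\\
&Z_{0,ii}=1 &&\text{for all } i,\\
&Z_{0,ij}=Z_{ik,kj} &&\text{for all } i<j \text{ and all } k.
\end{aligned}
\tag{2.2}
$$
The set $F_n$ consists of the matrices $X\in\mathcal S^n$ given by $X_{ij}=Z_{0,ij}$ for some solution $Z$ of (2.2). It is a linear image of a convex set, so it is convex.

## 3 A Vector Description of $F_n$

A *lifting* of $X\in\mathcal S^n$ is a family of **unit** vectors $u_0$ and $u_{ij}=u_{ji}$ $(1\le i,j\le n)$ in a Euclidean space such that
$$u_{ii}=u_0\quad\text{and}\quad\langle u_{ik},u_{kj}\rangle=X_{ij}\qquad\text{for all } i,j,k. \tag{3.1}$$
Taking $k=i$ shows that every lifting satisfies $\langle u_0,u_{ij}\rangle=X_{ij}$.

**Lemma 3.1** *A matrix $X\in\mathcal S^n$ belongs to $F_n$ if and only if it has a lifting.*

**Proof.** The first line of (2.2) says that $Z$ is the Gram matrix of unit vectors $u_0,u_{ij}$. The second line then says that $u_{ii}=u_0$. With $X_{ij}=Z_{0,ij}$, the third line is the remaining condition of (3.1) for $i\neq j$. For $i=j$ that condition reads $1=1$.

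Conversely, the Gram matrix $Z$ of a lifting has $Z_{0,ij}=X_{ij}$, and so it satisfies (2.2). ∎

The three inclusions now take one step each. Identity (3.2) below is the vector form of the familiar sum-of-squares proof of the triangle inequalities (see, e.g., [4, Remark 12.2]). It uses the same $4\times4$ submatrix of $Z$ as [1, Theorem 4.1], where Goemans is credited for suggestions leading to the proof.

**Lemma 3.2** $C_n\subseteq F_n\subseteq\mathcal E_n\cap M_n$.

**Proof.** For $v\in\{\pm1\}^n$, the numbers $u_0=1$ and $u_{ij}=v_iv_j$ form a lifting of $vv^T$ in $\mathbb R$. Since $F_n$ is convex, $C_n\subseteq F_n$.

Now let $X$ have a lifting. By (3.1), $X$ is the Gram matrix of the unit vectors $u_{1k},\dots,u_{nk}$, for any fixed $k$. Hence $X\in\mathcal E_n$.

Finally, let $i,j,k$ be distinct and let $a,b,c$ be signs with $abc=1$. Expanding by (3.1), and using $ab=c$, $ac=b$ and $bc=a$, gives
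$$\|u_0+au_{ij}+bu_{ik}+cu_{jk}\|^2=4\,(1+aX_{ij}+bX_{ik}+cX_{jk}). \tag{3.2}$$
The left side is nonnegative, so $X\in M_n$. ∎

## 4 Two Examples from the 5-Cycle

The first matrix is that of [1, Example 6.1]. As in [3], we build its certificate as a Gram matrix, so positive semidefiniteness is automatic. Here the vectors are random variables, with inner product $\langle f,g\rangle=\mathbb E[fg]$.

**Example 4.1** *The matrix $A=\frac14(5I-E)\in\mathcal S^5$, whose diagonal entries are $1$ and whose other entries are $-\frac14$, belongs to $F_5\setminus C_5$.*

**Proof.** A sum of five signs is odd, so $e^Tvv^Te\ge1$ for every $v\in\{\pm1\}^5$. Thus $e^TXe\ge1$ on $C_5$; this is the pentagonal inequality [5]. Since $e^TAe=0$, we have $A\notin C_5$.

Choose a 5-cycle on $\{1,\dots,5\}$ uniformly at random. For $i\ne j$, put $\varepsilon_{ij}=1$ if $ij$ is an edge of the cycle and $\varepsilon_{ij}=-1$ otherwise.

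Let $i,j,k$ be distinct. By symmetry, the two neighbours of $k$ form a uniformly random pair among the other four vertices. Of the six possible pairs, three contain $i$, and four contain exactly one of $i$ and $j$. Therefore
$$\mathbb E[\varepsilon_{ik}]=0,\qquad \mathbb E[\varepsilon_{ik}\varepsilon_{kj}]=\frac{2-4}{6}=-\frac13 .$$
Define
$$u_0=u_{ii}=1,\qquad u_{ij}=\frac{-1+\sqrt{15}\,\varepsilon_{ij}}{4}\quad(i\ne j).$$
For distinct $i,j,k$ we obtain
$$\|u_{ij}\|^2=\frac{1+15}{16}=1,\qquad\langle u_0,u_{ij}\rangle=-\frac14,\qquad\langle u_{ik},u_{kj}\rangle=\frac{1-5}{16}=-\frac14 .$$
Together with $\|u_0\|=1$, these equations cover every case of (3.1). Hence $A\in F_5$. ∎

The second example uses the standard observation that a vanishing quadratic form forces linear relations among Gram vectors (compare [8, Section 2.1]).

**Example 4.2** *Half the Laplacian of the cycle $1\,2\,3\,4\,5$,*
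$$B=\frac12\begin{pmatrix}2&-1&0&0&-1\\-1&2&-1&0&0\\0&-1&2&-1&0\\0&0&-1&2&-1\\-1&0&0&-1&2\end{pmatrix},$$
*belongs to $(\mathcal E_5\cap M_5)\setminus F_5$.*

**Proof.** We have $\operatorname{diag}(B)=e$ and $x^TBx=\frac12\sum_i(x_i-x_{i+1})^2$, with indices modulo 5. Hence $B\in\mathcal E_5$ and $e^TBe=0$. A triangle contains at most two edges of the cycle, so $|B_{ij}|+|B_{ik}|+|B_{jk}|\le1$ for distinct $i,j,k$. Hence $B\in M_5$.

Suppose that $B$ has a lifting, and put
$$r_k=u_{1k}+u_{2k}+\dots+u_{5k},\qquad s=u_0+u_{12}+u_{13}+u_{23}.$$
By (3.1) and (3.2),
$$\|r_k\|^2=e^TBe=0,\qquad \|s\|^2=4\left(1-\tfrac12+0-\tfrac12\right)=0,$$
so all these vectors vanish. In the sum $r_1+r_2+r_3-r_4-r_5$, each $u_{ij}$ with $i\le3<j$ appears once with each sign and cancels. What remains is
$$r_1+r_2+r_3-r_4-r_5=u_0+2(u_{12}+u_{13}+u_{23})-2u_{45}=2s-u_0-2u_{45}. \tag{4.1}$$
Thus $u_0=-2u_{45}$, which is impossible for unit vectors. ∎

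It remains to pass from five vertices to $n$.

**Theorem 4.1** (Anjos and Wolkowicz) *For every $n\ge5$,*
$$C_n\subsetneq F_n\subsetneq\mathcal E_n\cap M_n .$$

**Proof.** The inclusions are Lemma 3.2. For strictness, note that the leading $5\times5$ block of a matrix in $C_n$ lies in $C_5$, by restricting the sign vectors. Likewise, the leading block of a matrix in $F_n$ lies in $F_5$, by restricting a lifting. So it suffices to extend $A$ to a member of $F_n$, and $B$ to a member of $\mathcal E_n\cap M_n$.

Let $i'=\min(i,5)$, and let $u$ be the lifting of $A$ from Example 4.1. The vectors $u_0$ and $u_{i'j'}$ form a lifting of the $n\times n$ matrix $(A_{i'j'})$. This matrix therefore lies in $F_n$, and it extends $A$.

The block diagonal matrix $B\oplus I_{n-5}$ extends $B$ and lies in $\mathcal E_n$. Each triangle still carries at most two nonzero entries, each equal to $-\frac12$, so the matrix also lies in $M_n$. ∎

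## 5 Comparison of the Relaxations on One Hyperplane

This section is not needed for Theorem 4.1, but it explains the choice of examples. Both lie on the hyperplane
$$H=\{X\in\mathcal S^5:e^TXe=0\},$$
and identity (4.1) determines the intersection of $H$ with $F_5$ completely.

**Corollary 5.1** $F_5\cap H=\{A\}$.

**Proof.** Example 4.1 gives $A\in F_5\cap H$. Conversely, take a lifting of any $X\in F_5\cap H$, and define $r_k$ and $s$ as in Example 4.2. Again every $r_k$ vanishes, so (4.1) gives $2s=u_0+2u_{45}$. By (3.2), $\|s\|^2=4\langle u_0,s\rangle$. Therefore
$$5+4X_{45}=\|2s\|^2=8\langle u_0,2s\rangle=8+16X_{45},$$
and $X_{45}=-\frac14$. Relabelling the vertices gives the same value for every off-diagonal entry. ∎

A single hyperplane thus distinguishes all three sets, as Table 1 records.

| Set | Intersection with $H$ |
|---|---|
| $C_5$ | empty |
| $F_5$ | the single point $A$ |
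| $\mathcal E_5\cap M_5$ | contains the segment from $A$ to $B$ |

Table 1: The three sets on the hyperplane $e^TXe=0$.

For $K_5$ with unit weights, the objective of MC is $\frac14(25-e^TXe)$. Both relaxations therefore give the bound $6.25$, in agreement with the numerical results of [1, Table 1]. Their sets of optimal solutions differ, however, and this difference already proves the second strict inclusion.
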